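\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{Identifiability of controlled branching processes from generation sizes:
a classification of power series controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a controlled branching process, a random mechanism fixes the number of
progenitors in each generation. The question of whether the generation sizes
identify the control parameter and the offspring distribution is studied when
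each individual contributes a number of progenitors drawn from a known power
series family. Firstly, at most $d$ offspring per progenitor are allowed, so
that there are $d+1$ parameters. If the control is binomial, Poisson, or belongs
to a log-periodic extension of the negative binomial family, no parameter value
is identifiable. For every other control, the non-identifiable values form a
null set of dimension at most $\lfloor d/2\rfloor+1$. An example attains this
bound for all $d\geq2$, and the set is empty if the power series is entire.
Secondly, for bounded non-binomial controls, sharp tail conditions are found
under which no bound on the number of offspring is needed. Finally, for
binomial, Poisson, and negative binomial controls, the expectation-maximization
algorithm is shown never to change the product of the control parameter and the
probability of no offspring. A published simulated example is re-examined in
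this light.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A controlled branching process (CBP) describes a population in which the
individuals who reproduce need not be those who were born. Some may be lost
through predation or emigration, and others may be added. The version with
random control goes back to \citet{Yanev}. Two mechanisms, control and
reproduction, then act between consecutive censuses, and one would like to
separate them using the censuses alone.

\citet{GMP} studied maximum likelihood estimation for CBPs with offspring
distribution $p$ and a power series control with parameter $\theta$. They proved
consistency and asymptotic normality when the family tree is observed, and
developed expectation-maximization (EM) algorithms for two smaller samples. The
smallest consists of the generation sizes. For this sample, assuming the control
family and the maximum number of offspring to be known, they illustrated
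consistency by a simulation. They also found that the limit of the algorithm
depended on its starting value, and suggested local maxima or saddle points as
the cause.

The closest later result is that of \citet{BHK25}. Under regularity conditions,
they proved that a single supercritical trajectory cannot consistently
distinguish two CBPs with the same conditional mean and variance. This does not
decide whether the two processes have the same law, and hence whether replicated
populations could distinguish them. One source of equal laws is well known: the
binomial, Poisson, and negative binomial families are closed under binomial
thinning. Closure of this kind has been characterized by \citet{WS} and, for
power series families, by \citet{BR}; see also \citet{VG}. But closure is only a
sufficient condition for identifiability to fail, since equal laws might arise
at isolated parameter values, or between offspring distributions unrelated by
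thinning. Work on recovering $p$ from general random sums, such as \citet{BP}
and \citet{BMP}, takes the law of the number of summands to be known.

Our aim is to determine how far estimation from generation sizes can be taken in
the model of \citet{GMP}. With at most $d$ offspring per progenitor, we classify
all its controls. Either every point of the $(d+1)$-dimensional parameter space
is non-identifiable, or such points form a set of dimension at most
$\lfloor d/2\rfloor+1$, and this bound is attained for $d\geq2$. The first
alternative holds exactly for the three families above, which are the three
examples given in that paper, and for a log-periodic extension of the negative
binomial. For these controls no estimator of $\theta$ is consistent. For all the
others, maximum likelihood over a compact parameter set, based on replicated
populations, is consistent and asymptotically normal at almost every interior
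point.

The problem reduces to the functional equation $A\circ G=c\,A\circ F$, where $A$
is the power series of the control. For polynomial $A$, this equation has been
studied by \citet{AZ} and \citet{Pak}, and related equations with meromorphic
outer functions by \citet{Lys}. In our classification, $A$ need not have any
continuation beyond its disc of convergence, and the non-negativity of its
coefficients is used instead. The log-periodic solutions are of the type
familiar from invariant measures of branching processes (see \citet{Kin} and
\citet{Mai}).

Section \ref{sec:model} sets out the model and the families of controls
involved. Section \ref{sec:bounded} contains the classification and its
consequences for estimation. In Section \ref{sec:unbounded}, we replace the
bound on the number of offspring by tail conditions. Section \ref{sec:EM} gives
a conservation law for the EM algorithm and applies it to the simulated example
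of \citet{GMP}. Section \ref{sec:conclusions} concludes. The proofs are
collected in Appendices A to E.

\section{The Probability Model}\label{sec:model}

Fix an integer $N\geq1$, and let
\[
Z_0=N,\qquad Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\quad n\geq0.
\]
The $X_{nj}$ are independent, with common distribution $p=\{p_k\}_{k\geq0}$,
generating function $f$, and mean $m$. We assume $p_0<1$. The control variables
are independent from one generation to another, and independent of the $X_{nj}$.
Their law is specified by a known power series $A$ with non-negative
coefficients, at least two of them positive, and radius of convergence
$R\in(0,\infty]$:
\begin{equation}\label{eq:control}
\PP[\phi_n(k)=j]=\frac{a_k(j)\theta^j}{A(\theta)^k},\qquad
\sum_{j\geq0}a_k(j)x^j=A(x)^k,\qquad 0<\theta<R.
\end{equation}
This is the power series control of \citet{GMP} under their multiplicative
regularity condition. We assume \eqref{eq:control} throughout, and refer to $A$
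itself as the control. Write
\[
\psi(x)=\frac{A(x)}{A'(x)},\qquad \mu(x)=\frac{x}{\psi(x)},\qquad 0<x<R.
\]
Then $\mu(\theta)=\EE[\phi_0(1)]$ is the migration parameter. The function $\mu$
is strictly increasing. If $R=\infty$, its limit at infinity is the degree of
$A$, which is infinite unless $A$ is a polynomial.

It is convenient to encode $(\theta,p)$ in the single series $F=\theta f$, so
that $\theta=F(1)$ and the $k$-th coefficient is $F_k=\theta p_k$. The parameter
space $\Omega$ consists of all non-constant power series $F$ with non-negative
coefficients and $F(1)<R$. Let $\Omega_d\subset\R^{d+1}$ be the set of
polynomials of degree at most $d$ in $\Omega$. The number $d$ is denoted by
$s_{max}$ in \citet{GMP}.

By \eqref{eq:control}, $\{Z_n\}_{n\geq0}$ has the law of a
Bienaym\'e--Galton--Watson process with generating function
\[
h_F(s)=\frac{A(F(s))}{A(F(1))}
\]
(see \citet{BHK23} for more general representations of this kind). We call $F$
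and $G$ \emph{equivalent}, and write $F\sim G$, if they give the same law to
$\{Z_n\}_{n\geq0}$. Since $Z_1$ has generating function $h_F^N$, this happens if
and only if
\begin{equation}\label{eq:main}
A(G(s))=c\,A(F(s)),\quad 0\leq s\leq1,\qquad\text{for some }c>0.
\end{equation}
As $A$ is strictly increasing, distinct equivalent parameters have $c\neq1$, and
therefore different values of $\theta$. We call $F$ \emph{identifiable in} a
subset of $\Omega$ if no other element of that subset is equivalent to it.

We call the control \emph{exceptional} if, up to a constant factor, it has one
of the following forms:
\begin{enumerate}
\item[(a)] binomial: $A(x)=(1+bx)^\ell$, with $b>0$ and $\ell$ a positive
integer;
\item[(b)] Poisson: $A(x)=e^{bx}$, with $b>0$;
\item[(c)] log-periodic negative binomial: $R<\infty$ and
\begin{equation}\label{eq:logper}
A(x)=\int_0^\infty e^{-(R-x)t}\,t^{\kappa}\,\Lambda(dt),
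\end{equation}
where $\kappa>0$, and $\Lambda$ is a non-zero locally finite measure on
$(0,\infty)$ which is invariant under $t\mapsto at$ for some $a\in(0,1)$.
\end{enumerate}
The choice $\Lambda(dt)=dt/t$ gives a multiple of $(R-x)^{-\kappa}$, the
negative binomial control. We call the binomial, Poisson, and negative binomial
controls \emph{classical}. Integration of $A'/A=1/\psi$ shows that they are
exactly the controls for which $\psi(x)=\alpha+\beta x$, and that then
$\alpha>0$.

\begin{remark}\label{rem:families}
\begin{enumerate}
\item[(i)] For a classical control,
\[
h_F(s)=\Big(1+\beta\sum_{k\geq1}\mu(\theta)p_k(s^k-1)\Big)^{1/\beta},
\]
with the usual exponential limit when $\beta=0$. Hence two parameters are
equivalent if and only if they share the products $\mu(\theta)p_k$, $k\geq1$.
This is the known closure under thinning. The equivalence class of $F$ is a
curve, along which the migration parameter runs through
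$[\mu(\theta)(1-p_0),\mu(R-))$.
\item[(ii)] An exceptional control which is not classical is
\begin{equation}\label{eq:cos}
A(x)=\frac{2+\cos\log(1-x)}{1-x}.
\end{equation}
It has the form \eqref{eq:logper} with $R=\kappa=1$, $a=e^{-2\pi}$, and
$\Lambda(dt)=\big(2+\re[t^{i}/\Gamma(1+i)]\big)\,dt/t$. This measure is positive
because $|\Gamma(1+i)|^2=\pi/\sinh\pi>1/4$.
\end{enumerate}
\end{remark}

\section{Identifiability with a Bounded Number of Offspring}\label{sec:bounded}

We begin with the setting of the simulations in \citet{GMP}, in which a bound
$d$ on the number of offspring is known. Dimension means Hausdorff dimension.

\begin{thm}\label{thm:main}
For $d\geq1$, let $B_d$ be the set of all $F\in\Omega_d$ which are not
identifiable in $\Omega_d$.
\begin{enumerate}
\item[(i)] If the control is exceptional, then $B_d=\Omega_d$. Moreover, every
$F\in\Omega_d$ is equivalent to parameters $G\in\Omega_d$ with $G(1)$ increasing
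to $R$.
\item[(ii)] If the control is not exceptional, then $B_1$ is empty, and
$\dim B_d\leq\lfloor d/2\rfloor+1$ for all $d$. In particular, $B_d$ has
Lebesgue measure zero.
\item[(iii)] The control
\begin{equation}\label{eq:sharp}
A(x)=\frac1{1-u(x)},\qquad u(x)=\frac52\Big(\sqrt{1+4x/5}-1\Big),
\end{equation}
is not exceptional, and has $\dim B_d=\lfloor d/2\rfloor+1$ for every $d\geq2$.
\end{enumerate}
\end{thm}

Part (ii) rests on the following description of equivalent polynomials, in which
the degrees are unrestricted. Both results are proved in Appendix A.

\begin{prop}\label{prop:structure}
For each non-classical control, there is a countable set $\mathcal P$ of complex
polynomials of degree at least two with the following property. If
$F,G\in\Omega$ are equivalent polynomials, then $F=P\circ H$ for some
$P\in\mathcal P$ and some complex polynomial $H$, or else $G=Q\circ F$ for some
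real polynomial $Q$.
\end{prop}

\begin{remark}
In general, the bound $d$ cannot be dropped from the competing parameters. Let
$Q(x)=(x+x^2)/2$, with iterates $Q_j$ and $Q_0(x)=x$, and let
$A(x)=x\prod_{j\geq0}(1+Q_j(x))$. This is the Koenigs function of $Q$. It has
non-negative coefficients and $R=1$, and satisfies $A\circ Q=A/2$. It is not
exceptional, since $A(0)=0$. Thus almost every $F\in\Omega_d$ is identifiable in
$\Omega_d$, but none is identifiable in $\Omega_{2d}$, because $F\sim Q\circ F$.
\end{remark}

When $\theta$ may take any positive value, there is neither a null set to
exclude nor a need to know $d$.

\begin{thm}\label{thm:entire}
Suppose that $R=\infty$ and that the control is neither binomial nor Poisson.
Then every polynomial $F\in\Omega$ is identifiable in the whole of $\Omega$.
\end{thm}

This is proved in Appendix B. It applies, for example, to the zero-truncated
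Poisson control $A(x)=e^x-1$, to the Conway--Maxwell--Poisson controls
$A(x)=\sum_jx^j/(j!)^\nu$ with $0<\nu\neq1$, and to every polynomial control
other than the binomial.

\subsection{Consequences for estimation}

Fix $n\geq1$ and $d\geq1$, and write $\mathcal Z_n=(Z_0,\ldots,Z_n)$. For an
interior point $F$ of $\Omega_d$, let $I_n(F)$ be the Fisher information matrix
of $\mathcal Z_n$.

\begin{cor}\label{cor:estimation}
\begin{enumerate}
\item[(i)] Let the control be exceptional and $F\in\Omega_d$. Every estimator
$\widehat\mu$ based on the generation sizes of any number of independent
populations, observed for any length of time, satisfies
\[
\sup_{G\in\Omega_d,\ G\sim F}\EE_G\big|\widehat\mu-\mu(G(1))\big|
\geq\frac{\mu(R-)-\mu(\theta)}2>0.
\]
This bound is infinite unless the control is binomial.
\item[(ii)] If the control is not classical, then $I_n(F)$ is non-singular for
almost every $F\in\Omega_d$.
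\item[(iii)] If the control is not exceptional, the following holds for almost
every $F\in\Omega_d$. Let $\widehat F_J$ maximize the likelihood of $J$
independent copies of $\mathcal Z_n$ over a compact subset of $\Omega_d$ having
$F$ in its interior. Then, under $F$ and as $J\to\infty$,
\[
\widehat F_J\to F\ \text{ a.s.},\qquad
J^{1/2}(\widehat F_J-F)\xrightarrow{\ d\ }\mathcal N\big(0,I_n(F)^{-1}\big).
\]
\end{enumerate}
When $R=\infty$, the conclusions of (ii) and (iii) hold at every interior point
of $\Omega_d$.
\end{cor}

The details are in Appendix C.

\begin{remark}
For the control \eqref{eq:cos}, the Fisher information is non-singular almost
everywhere, and yet no parameter is identifiable. Whatever the sample, each
maximizer of the likelihood in $\Omega_d$ is tied with infinitely many others.
Non-singularity of the information therefore does not detect all the exceptional
controls.
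\end{remark}

\section{Identifiability with an Unbounded Number of Offspring}
\label{sec:unbounded}

We now ask how far the finite support in Theorem \ref{thm:entire} can be
relaxed. We answer this for bounded controls, i.e., when $A$ is a polynomial.

\begin{thm}\label{thm:tails}
Let $A$ be a polynomial which is not binomial.
\begin{enumerate}
\item[(i)] If $A$ is not a power of a quadratic polynomial, then every
$F\in\Omega$ with $p_k^{1/k}\to0$ is identifiable in $\Omega$.
\item[(ii)] If $A$ is a power of a quadratic polynomial (the first power
included), then every $F\in\Omega$ with $(k!\,p_k)^{1/k}\to0$ is identifiable in
$\Omega$. For each $\varepsilon>0$, however, there are two distinct equivalent
parameters which both satisfy $k!\,p_k=O(\varepsilon^k)$.
\end{enumerate}
\end{thm}

Thus the boundary in (ii) is at Poisson tails. The boundary in (i) is at
geometric tails, and no control, bounded or not, can cross it.

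\begin{prop}\label{prop:geometric}
For every control and every $\varepsilon\in(0,1)$, there is a continuum of
mutually equivalent parameters in $\Omega$ which all satisfy
$p_k=O(\varepsilon^k)$.
\end{prop}

Appendix D contains the proofs. The step which makes the statistical problem
algebraic is that a competitor of an entire $F$ must itself be entire. From that
point on, Theorem \ref{thm:tails} is close to the results of \citet{AZ} and
\citet{Pak}, and we give a short direct argument for the real case.

\section{The EM Algorithm and a Simulated Example}\label{sec:EM}

Let $Y$, $\Delta$, and $U$ denote, respectively, the total numbers of
individuals, of progenitors, and of progenitors without offspring in generations
$0,\ldots,n-1$. Let $\EE_i$ denote expectation given $\mathcal Z_n$ under the
current value $(\theta^{(i)},p^{(i)})$. In the algorithm of
\citet[Section 4.2]{GMP}, the next value satisfies
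\begin{equation}\label{eq:EM}
p_0^{(i+1)}=\frac{\EE_i[U]}{\EE_i[\Delta]},\qquad
\mu(\theta^{(i+1)})=\frac{\EE_i[\Delta]}{Y}.
\end{equation}

\begin{prop}\label{prop:EM}
For a classical control and any sample $\mathcal Z_n$, as long as the iteration
is defined,
\[
\theta^{(i)}p_0^{(i)}=\theta^{(0)}p_0^{(0)},\qquad i\geq0.
\]
\end{prop}

See Appendix E for the proof. The product $\theta p_0$ is strictly increasing
along each of the curves in Remark \ref{rem:families}(i). Hence the position of
the output within its equivalence class is fixed by the starting value.

The simulated example of \citet{GMP} has $d=3$ and $A(x)=1+x$, with survival
probability $q=\mu(\theta)=0.6$. From the generation sizes, they report the
estimate in the second row of Table \ref{t1}. By Remark \ref{rem:families}(i),
it is equivalent to a parameter with any prescribed $q$ between $0.5725$ and
$1$. The other rows show three such parameters.

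\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\hline
$q$ & $p_0$ & $p_1$ & $p_2$ & $p_3$ & $m$ & $\theta p_0$\\ \hline
.6000 & .0459 & .3381 & .3600 & .2560 & 1.826 & 0.069\\
.6579 & .1299 & .3083 & .3283 & .2335 & 1.665 & 0.250\\
.8000 & .2845 & .2535 & .2700 & .1920 & 1.370 & 1.138\\
.9500 & .3974 & .2135 & .2274 & .1617 & 1.153 & 7.551\\ \hline
\end{tabular}
\caption{Four parameter values (rounded) which have the same likelihood for
every sample of generation sizes.}\label{t1}
\end{table}

Here $h_F(0)=(1-q)(1+\theta p_0)$. Writing $h^{(i)}$ for the fitted generating
function, Proposition \ref{prop:EM} gives
\[
q^{(i)}=1-\frac{h^{(i)}(0)}{1+\theta^{(0)}p_0^{(0)}}.
\]
Thus the run which produced the reported estimate must have started with
$\theta p_0\approx0.250$, as does, for instance, the uniform distribution with
$q=1/2$. Different random starts would give different estimates even if every
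run reached a global maximum, and comparing their likelihoods could not then
choose among them.

\section{Concluding Remarks}\label{sec:conclusions}

With a known bound on the number of offspring, the binomial, Poisson, and
log-periodic negative binomial controls are exactly those controls of the form
\eqref{eq:control} for which identifiability from generation sizes fails on a
set of positive measure. For them, the consistency of the estimator of $\theta$
based on the family tree has no counterpart based on generation sizes. For the
classical controls, one further piece of information suffices for
identification: by Remark \ref{rem:families}(i), it is enough to know $p_0$ or
$\theta$.

The positive results on estimation concern replicated populations, and so do not
conflict with the obstruction of \citet{BHK25} for a single supercritical
trajectory. For entire controls which are not polynomials, and other than the
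Poisson, we have not located the boundary between Theorem \ref{thm:entire} and
Proposition \ref{prop:geometric}.

\section*{Appendix A. Proofs of Theorem \ref{thm:main} and Proposition
\ref{prop:structure}}

We use three classical results.
\begin{itemize}
\item Pringsheim's theorem: a power series with non-negative coefficients and
finite radius of convergence $R$ has no holomorphic continuation to a
neighbourhood of the point $R$.
\item Bernstein's theorem: a completely monotone function on $(0,\infty)$ is the
Laplace transform of a unique measure on $[0,\infty)$.
\item \L ojasiewicz's stratification theorem \citep[see][Section 2]{BM}: the
zero set of a real analytic function on a real analytic submanifold of Euclidean
space is a countable union of connected real analytic submanifolds.
\end{itemize}

\begin{lem}\label{lem:affine}
Let $L(x)=ax+b$, with $a>0$ and $b\in\R$, be different from the identity.
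Suppose that $A\circ L=cA$ on an open subinterval of $(0,R)$ which $L$ maps into
$(0,R)$. Then the control is binomial or Poisson if $R=\infty$, and has the form
\eqref{eq:logper} if $R<\infty$.
\end{lem}

\begin{proof}
Since $A$ is strictly increasing, $c\neq1$. Replacing $L$ by its inverse if
necessary, assume $c>1$. By analyticity, the identity holds on the whole
interval $(0,R)\cap L^{-1}((0,R))$, and $L(x)>x$ there.

Suppose first that $R<\infty$. If $L(R)<R$, then $c^{-1}A\circ L$ continues $A$
to a neighbourhood of $R$. If $L(R)>R$, then $cA\circ L^{-1}$ does so. Both
contradict Pringsheim's theorem. Hence $L(x)=R-a(R-x)$, with $a<1$. The iterates
$L^j(x)$ increase to $R$ for every real $x<R$. Therefore the formula
$A(x)=c^{-j}A(L^j(x))$, with $j$ large, extends $A$ consistently to
$(-\infty,R)$, and all derivatives of the extension are non-negative. By
Bernstein's theorem,
\[
A(R-y)=\int_{[0,\infty)}e^{-yt}\,\nu(dt),\qquad y>0.
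\]
As $A(R-ay)=cA(R-y)$, uniqueness shows that the image of $\nu$ under
$t\mapsto at$ is $c\nu$. In particular, $\nu(\{0\})=0$. Define $\kappa>0$ by
$a^{\kappa}c=1$. Then $\Lambda(dt)=t^{-\kappa}\nu(dt)$ is invariant under
$t\mapsto at$, which gives \eqref{eq:logper}.

Now let $R=\infty$, so that the identity holds on $\C$. If $A$ is a polynomial
of degree $\ell$, then $a^\ell=c$, so $a>1$. The zeros of $A$ form a finite set
which $L$ maps into itself. The only zero is therefore the fixed point of $L$,
and $A$ is binomial.

If $A$ is not a polynomial, then $\mu(x)\to\infty$. For large $x$,
\begin{equation}\label{eq:ratio}
\log c=\int_x^{L(x)}\mu(y)\,\frac{dy}{y}\geq\mu(x)\log\frac{L(x)}{x}>0,
\end{equation}
so $a=1$ and $b>0$. Put $\lambda=b^{-1}\log c$ and
$\lambda_k=\lambda+2\pi ik/b$. The entire function $e^{-\lambda x}A(x)$ has
period $b$. Hence $A(x)=\sum_{k\in\mathbb Z}c_ke^{\lambda_kx}$, where
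\[
c_ke^{\lambda_kx}=\frac1b\int_0^bA(x+y)e^{-\lambda_ky}\,dy,\qquad x\in\C.
\]
Periodicity and the non-negativity of the coefficients give
$|A(x)|\leq A(|x|)\leq Ce^{\lambda|x|}$. Taking
$x=t\overline{\lambda_k}/|\lambda_k|$, we obtain
$|c_k|e^{|\lambda_k|t}\leq C'e^{\lambda t}$ for all $t>0$. Since
$|\lambda_k|>\lambda$ for $k\neq0$, only $c_0$ can be non-zero, and $A$ is
Poisson.
\end{proof}

The next lemma is a form of L\"uroth's theorem.

\begin{lem}\label{lem:luroth}
Let $\chi$ be a real analytic function on an open interval $I$, and suppose that
$\chi$ is not rational. There is a complex polynomial $P_\chi$ of degree at
least two with the following property. If $F$ is a non-constant real polynomial
and $\chi\circ F$ is rational on some interval which $F$ maps into $I$, then
$F=P_\chi\circ H$ for a complex polynomial $H$.
\end{lem}

\begin{proof}
If there is no such $F$, there is nothing to prove. Otherwise $\chi$ is
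algebraic. Let $X$ be its compact Riemann surface and $\pi$ the projection of
$X$ onto the $x$-sphere. Since $\chi$ is not rational, $\deg\pi\geq2$. For any
$F$ as in the statement, the rational map $(F,\chi\circ F)$ lifts to a
non-constant holomorphic map $H$ from the sphere onto $X$, with $F=\pi\circ H$.
By the Riemann--Hurwitz formula, $X$ is a sphere. Since
$F^{-1}(\infty)=\{\infty\}$, the set $\pi^{-1}(\infty)$ is a single point, whose
only preimage under $H$ is $\infty$. Fix a coordinate on $X$, not depending on
$F$, which places this point at infinity. In this coordinate, $P_\chi=\pi$ and
$H$ are polynomials.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
Fix $d,e\geq1$. Consider the open set of triples $(F,G,t)$ in which $t\in\R$,
and $F$ and $G$ are real polynomials of exact degrees $d$ and $e$ mapping
$[1/2,1]$ into $(0,R)$. Let $V_{d,e}$ be the subset on which
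\begin{equation}\label{eq:log}
\log A(G(s))=t+\log A(F(s)),\qquad 1/2\leq s\leq1.
\end{equation}
It is the zero set of the real analytic function
\[
(F,G,t)\longmapsto\int_{1/2}^1\big(\log A(G(s))-t-\log A(F(s))\big)^2\,ds,
\]
and hence a countable union of real analytic manifolds. On each of these, the
critical points of the function $t$ form the zero set of the squared norm of its
gradient. This is again a countable union of connected manifolds, and $t$ is
constant on each of them. Thus the set $S$ of critical values of $t$, taken over
all the manifolds and all $d$ and $e$, is countable.

Let $F\sim G$ have degrees $d$ and $e$. Then $(F,G,t)\in V_{d,e}$, with
$t=\log c$.

Suppose that $t\notin S$. Then some curve in $V_{d,e}$ passes through $(F,G,t)$
with velocity $(\dot F,\dot G,1)$, where $\deg\dot F\leq d$ and
$\deg\dot G\leq e$. Differentiating \eqref{eq:log} along this curve, and also
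with respect to $s$, gives
\[
\frac{\dot G}{\psi\circ G}=1+\frac{\dot F}{\psi\circ F},\qquad
\frac{G'}{\psi\circ G}=\frac{F'}{\psi\circ F}.
\]
Let $W=F'\dot G-G'\dot F$, a polynomial of degree at most $d+e-1$. The two
equations yield
\begin{equation}\label{eq:W}
\psi\circ F=\frac{W}{G'},\qquad \psi\circ G=\frac{W}{F'}.
\end{equation}
We claim that $\psi$ is not rational. Suppose that it were. If it had a finite
pole, then $\psi\circ F$ and $\psi\circ G$ would have at least $d$ and $e$
finite poles, respectively, counted with multiplicity. By \eqref{eq:W}, this
would give both $d\leq e-1$ and $e\leq d-1$. So $\psi$ would be a polynomial,
with $d\deg\psi=\deg W-(e-1)\leq d$. It would thus be affine, and the control
classical, contrary to assumption. This proves the claim. Now \eqref{eq:W} and
Lemma \ref{lem:luroth} give $F=P_\psi\circ H$.

Suppose instead that $t\in S$. The function $T_t(x)=A^{-1}(e^tA(x))$ is real
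analytic on the interval of those $x\in(0,R)$ for which $e^tA(x)\in A((0,R))$,
and $T_t\circ F=G$. If $T_t$ is not rational, Lemma \ref{lem:luroth} gives
$F=P_{T_t}\circ H$. If it is rational, then it has no finite pole, because $F$
maps $\C$ onto $\C$ and $G$ is a polynomial. In that case $T_t$ is a real
polynomial $Q$.

It remains to take for $\mathcal P$ the polynomials $P_\chi$ for the
non-rational functions $\chi$ among $\psi$ and $T_t$, $t\in S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) In cases (a), (b), and (c), respectively, take
\[
L(x)=2x+1/b,\qquad L(x)=x+1,\qquad L(x)=R-a(R-x).
\]
Then $A\circ L=cA$, with $c=2^\ell$, $e^b$, and $a^{-\kappa}$, respectively. In
each case $L$ has positive coefficients, maps $[0,R)$ into itself, and has
iterates increasing to $R$. The parameters $G=L^j\circ F$, $j\geq1$, have the
required properties.

(ii) Let $F\neq G$ be equivalent elements of $\Omega_d$, and apply Proposition
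\ref{prop:structure}. If $G=Q\circ F$, then $\deg Q\geq2$, since otherwise $Q$
would be affine and increasing, and Lemma \ref{lem:affine} would make the
control exceptional. Both alternatives are therefore impossible when $d=1$. For
$d\geq2$ and $k=\lfloor d/2\rfloor$, we obtain
\[
B_d\subseteq\Omega_k\cup\bigcup_{P\in\mathcal P}\{P\circ H:\deg H\leq k\}.
\]
Each set in the countable union is a polynomial image of $\C^{k+1}$. It is thus
contained in a complex algebraic variety of dimension at most $k+1$, whose real
points have real dimension at most $k+1$. Hence $\dim B_d\leq k+1<d+1$.

(iii) The function $u$ is the inverse of $P(y)=y+y^2/5$. From
$6-5x=(1-u)(6+u)$, we get $A(x)=(6+u(x))/(6-5x)$. If $u_j$ are the coefficients
of $u$, then the $k$-th coefficient of $A$ is
\[
\frac16\Big(\frac56\Big)^k\Big(6+\sum_{j\leq k}u_j\Big(\frac65\Big)^j\Big).
\]
Since $\sum_j|u_j|(5/4)^j=5/2$, the last factor lies between $7/2$ and $17/2$.
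Thus $A$ is a control, with $R=6/5$. It is not exceptional, since it has a
branch point at $-5/4$, whereas \eqref{eq:logper} is holomorphic for $\re x<R$.

Let $H$ be a polynomial of degree $\lfloor d/2\rfloor$ with positive
coefficients and $H(1)<1$. Then $P\circ H\in\Omega_d$, and
$A\circ P\circ H=1/(1-H)$. Replacing $H$ by $(1+H)/2$ multiplies this function
by $2$, so $P\circ H\in B_d$. The map $H\mapsto P\circ H$ has the injective
differential $\dot H\mapsto(1+2H/5)\dot H$. Its image therefore has dimension
$\lfloor d/2\rfloor+1$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{thm:entire}}

We first prove a statement which is also needed in Appendix D: if $R=\infty$,
$F\in\Omega$ is entire, and $G\sim F$, then, for some constant $K$,
\begin{equation}\label{eq:growth}
G\text{ is entire, and }G(s)\leq KF(s)\text{ for all large }s>0.
\end{equation}
Indeed, $A$ maps $(0,\infty)$ onto $(A(0),\infty)$ with positive derivative.
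Also, $cA(F(s))>A(0)$ for all $s>0$: this follows from \eqref{eq:main} when
$s\leq1$, and from monotonicity when $s>1$. So $A^{-1}(cA(F(s)))$ is real
analytic on $(0,\infty)$, and it agrees with $G$ on $(0,1)$. By Pringsheim's
theorem, $G$ is entire, and \eqref{eq:main} holds on $\C$. For $x\geq1$ and
$K\geq1$, the monotonicity of $\mu$ gives $A(Kx)\geq K^{\mu(1)}A(x)$. Choosing
$K$ with $K^{\mu(1)}\geq c$ proves \eqref{eq:growth}.

Now let $F$ be a polynomial of degree $d$, and suppose that $G\sim F$ and
$G\neq F$. As its coefficients are non-negative, \eqref{eq:growth} shows that
$G$ is a polynomial of degree at most $d$. By symmetry, its degree is $d$.
Exchanging $F$ and $G$ if necessary, assume $c>1$, so that $G>F$ on
$(0,\infty)$. It suffices to show that $G=L\circ F$ with $L$ affine and
increasing, because Lemma \ref{lem:affine} then contradicts the assumption on
the control.

Suppose that $A$ is a polynomial of degree $\ell$, which we may take to be
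monic. Then $A(x)^{1/\ell}=x+b+o(1)$ as $x\to\infty$, for some real $b$. Hence
the polynomial $G+b-c^{1/\ell}(F+b)$ tends to zero at infinity, and so vanishes
identically.

Suppose that $A$ is not a polynomial. As in \eqref{eq:ratio}, $G(s)/F(s)\to1$ as
$s\to\infty$. Thus $D=G-F$ has degree $j<d$ and a leading coefficient $b>0$. We
must show that $j=0$. If $j\geq1$, the sum of $\omega^j$ over the $d$-th roots
of unity vanishes, so one of them satisfies $\re\omega^j<0$. As $x\to+\infty$,
the equation $F(s)=x$ has a complex root $s_x=\omega(x/F_d)^{1/d}(1+o(1))$, and
\[
D(s_x)=b\,\omega^j(x/F_d)^{j/d}(1+o(1)).
\]
Since $j<d$, it follows that, for large $x$,
\[
|G(s_x)|^2=x^2+2x\re D(s_x)+|D(s_x)|^2<x^2.
\]
The non-negativity of the coefficients of $A$ now gives
\[
cA(x)=|A(G(s_x))|\leq A(|G(s_x)|)<A(x),
\]
which contradicts $c>1$. Hence $G=F+b$. \qed

\section*{Appendix C. Proof of Corollary \ref{cor:estimation}}

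(i) If $G\sim F$, then $\widehat\mu$ has the same law under both parameters, so
the sum of the two risks is at least $|\mu(G(1))-\mu(\theta)|$. Apply Theorem
\ref{thm:main}(i). In the Poisson case, $\mu(R-)=\infty$. The same is true for
\eqref{eq:logper}, because $(\log A)'(x)=\mu(x)/x$, $R<\infty$, and
$A(R-)=\infty$.

Before proving (ii) and (iii), we check regularity at an interior point $F$ of
$\Omega_d$. Let $M=Y+\Delta$, in the notation of Section \ref{sec:EM}. Since
$\theta<R$, the offspring are bounded, and $n$ is fixed, $M$ has a finite
exponential moment under $F$. The likelihood of the family tree at $G$ is
proportional to $A(G(1))^{-Y}\prod_kG_k^{Y(k)}$, where $Y(k)$ is the number of
progenitors with $k$ offspring. On a sufficiently small ball about $F$, its
logarithm has gradient bounded by $CM$. Its ratio to the likelihood at $F$ then
lies between $e^{-\eta M}$ and $e^{\eta M}$, where $\eta>0$ is chosen so that
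$\EE_F[e^{10\eta M}]<\infty$.

Put $\xi=\EE_F[e^{2\eta M}\mid\mathcal Z_n]$, so that $\EE_F[\xi^5]<\infty$. On
the ball, the likelihood ratio of $\mathcal Z_n$ is at most $\xi$. The score of
$\mathcal Z_n$ is the conditional expectation of the score of the tree. By
Jensen's inequality, its norm is at most
\[
C\,\frac{\EE_F[Me^{\eta M}\mid\mathcal Z_n]}{\EE_F[e^{-\eta M}\mid\mathcal Z_n]}
\leq C'\xi^2.
\]
By dominated convergence, $I_n$ is finite and continuous on the ball. The
probabilities are smooth and have a common support there, so the model is
differentiable in quadratic mean \citep[Lemma 7.6]{vdV}. Moreover, the
log-likelihood is Lipschitz on the ball, with a square integrable constant.

(ii) Suppose that $I_n(F)D=0$ for a non-zero polynomial $D$ of degree at most
$d$. Then the score in the direction $D$ vanishes, and so does the derivative of
$\EE_F[s^{Z_1}]=h_F(s)^N$ in that direction. This means that
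\[
\frac{D(s)}{\psi(F(s))}=\frac{D(1)}{\psi(F(1))},\qquad 0<s<1.
\]
Hence $\psi\circ F$ is a polynomial of degree at most $d$. The coefficient of
$s^{2d}$ in the Taylor series of $\psi\circ F$ is a real analytic function of
$(F_0,\ldots,F_d)\in(0,R)\times\R^d$. At $F(s)=x+s^d$ it equals $\psi''(x)/2$,
so it is not identically zero when the control is not classical. It therefore
vanishes only on a null set.

If $R=\infty$, then $\psi$ is meromorphic on $\C$, and an interior point $F$ has
degree $d$ and maps $\C$ onto $\C$. If $\psi\circ F$ were a polynomial of degree
at most $d$, then $\psi$ would be entire with $\psi(x)=O(|x|)$, and hence
affine. So in this case the information is non-singular at every interior point.

(iii) Let $F$ be an interior point which is identifiable in $\Omega_d$ and has
non-singular information. By (ii) and Theorem \ref{thm:main}(ii), almost every
point is of this kind. By Theorem \ref{thm:entire}, every interior point is when
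$R=\infty$.

Let $\PP_G$ be the law of $\mathcal Z_n$ under $G$, let $\PP_J^*$ be the
empirical law, and let KL denote the Kullback--Leibler divergence. As
$\mathcal Z_n$ has finite mean, $\PP_F$ has finite entropy. The strong law of
large numbers, together with Fatou's lemma applied to the empirical entropy,
gives $\mathrm{KL}(\PP_J^*\|\PP_F)\to0$ a.s. By the definition of
$\widehat F_J$,
\[
\mathrm{KL}(\PP_J^*\|\PP_{\widehat F_J})\leq\mathrm{KL}(\PP_J^*\|\PP_F).
\]
Pinsker's inequality shows that $\PP_{\widehat F_J}\to\PP_F$ in total variation
a.s. By compactness, continuity of the probabilities, and identifiability,
$\widehat F_J\to F$ a.s.

Finally, Theorem 5.39 in \citet{vdV} states that a consistent maximum likelihood
estimator is asymptotically normal, with the inverse information as covariance,
at an interior point at which the model is differentiable in quadratic mean, the
information is non-singular, and the log-likelihood is locally Lipschitz with a
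square integrable constant. All of these conditions have been verified. \qed

\section*{Appendix D. Proofs of Theorem \ref{thm:tails} and Proposition
\ref{prop:geometric}}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
Take $A$ monic of degree $\ell$. Suppose that $F$ is entire, which is the
condition $p_k^{1/k}\to0$, and that $G\sim F$ with $G\neq F$. By
\eqref{eq:growth}, $G$ is entire. Put $\lambda=c^{1/\ell}\neq1$. Then
$G(s)/F(s)\to\lambda$ as $s\to+\infty$.

Some irreducible factor $\Phi(x,y)$ of $A(y)-cA(x)$ satisfies $\Phi(F,G)=0$
identically. It shares infinitely many real zeros with its complex conjugate, so
it may be taken real. Let $k$ be its degree. Its homogeneous part of degree $k$
divides $y^\ell-cx^\ell$, and so is a product of distinct linear forms, one of
which is $y-\lambda x$. The normalization of the affine curve $\Phi=0$ is
therefore a compact Riemann surface with at least $k$ punctures, and $(F,G)$
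lifts to a non-constant holomorphic map from $\C$ into it. A surface with three
or more punctures is covered by the disc, and so admits no such map. Hence
$k\leq2$.

If $k=1$, Lemma \ref{lem:affine} shows that $A$ is binomial, which is excluded.
So $k=2$. The second linear form is real and divides $y^\ell-cx^\ell$, and hence
is $y+\lambda x$. Completing squares, the curve is
\begin{equation}\label{eq:conic}
(y-\gamma')^2-\lambda^2(x-\gamma)^2=\delta,
\end{equation}
with real constants, and $\delta\neq0$ by irreducibility. It is invariant under
$x\mapsto2\gamma-x$ and under $y\mapsto2\gamma'-y$. Since $A(y)=cA(x)$ on the
curve, $A$ is symmetric about both $\gamma$ and $\gamma'$. A non-constant
polynomial is not periodic, so $\gamma=\gamma'$. Thus $A(x)=B((x-\gamma)^2)$ for
a polynomial $B$, and \eqref{eq:conic} gives $B(\lambda^2w+\delta)=cB(w)$ for
all $w$. As $\lambda^2\neq1$, the only possible zero of $B$ is the fixed point
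of $w\mapsto\lambda^2w+\delta$. So $A$ is a power of a quadratic polynomial,
which proves (i).

By \eqref{eq:conic}, the entire function $G-\gamma+\lambda(F-\gamma)$ has no
zeros. It therefore equals $e^v$, with $v$ entire and non-constant. If
$(k!\,p_k)^{1/k}\to0$, then $F(s)=O(e^{\eta s})$ as $s\to+\infty$, for every
$\eta>0$. By \eqref{eq:growth}, the same holds for $G$. Since the coefficients
are non-negative, $\re v(s)\leq o(|s|)$ on $\C$. The Borel--Carath\'eodory
inequality then forces $v$ to be constant. This contradiction proves the first
assertion of (ii).

For the second, write $A(x)=((x-\gamma)^2-w_0)^{\ell/2}$, with $\gamma$ and
$w_0$ real. Since $A$ is not binomial, $w_0\neq0$. Choose $\lambda>0$ such that
$\delta=(1-\lambda^2)w_0>0$, and set
\[
F(s)=\gamma+\lambda^{-1}\sqrt\delta\,\sinh(\varepsilon s+b),\qquad
G(s)=\gamma+\sqrt\delta\,\cosh(\varepsilon s+b).
\]
For large $b$, both series have positive coefficients of order
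$\varepsilon^k/k!$. Moreover,
$(G-\gamma)^2-w_0=\lambda^2\big((F-\gamma)^2-w_0\big)$. Hence \eqref{eq:main}
holds with $c=\lambda^\ell\neq1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geometric}]
Fix $x_0\in(0,R)$. As $A'(x_0)>0$, there are $\delta\in(0,R-x_0)$ and $C$ such
that, for all small $t>0$, the function $T_t(x)=A^{-1}(e^tA(x))$ is holomorphic
on $|x-x_0|\leq\delta$ and satisfies $|T_t(x)-x|\leq Ct$ there. By Cauchy's
estimates,
\[
T_t(x)-x=\sum_{j\geq0}b_j(x-x_0)^j,\qquad b_j\in\R,\quad |b_j|\leq Ct\delta^{-j}.
\]
Let $w(s)=\sum_kw_ks^k$, with $w_k=\varepsilon^k/(k+1)^2$. Splitting the sum at
$k/2$ gives
\[
\sum_{i=0}^kw_iw_{k-i}\leq2\cdot\frac{\pi^2}6\cdot\frac{4\varepsilon^k}{(k+2)^2}
\leq14\,w_k.
\]
So the $k$-th coefficient of $w^j$ is at most $14^jw_k$, for all $j\geq0$. Put
$F=x_0+\delta w/28$ and $G=T_t\circ F$. Then
\[
|G_k-F_k|\leq\sum_{j\geq0}Ct\,2^{-j}w_k=2Ct\,w_k.
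\]
Since $F_k\geq\delta w_k/28$, for all small $t$ the series $G$ belongs to
$\Omega$ and has coefficients $O(\varepsilon^k)$. It satisfies \eqref{eq:main}
with $c=e^t$.
\end{proof}

\section*{Appendix E. Proof of Proposition \ref{prop:EM}}

Write $x=\theta^{(i)}p_0^{(i)}$ and $A_z=A^z$. In generation $l$, let $U_l$ and
$M_l$ be the numbers of progenitors without and with offspring, respectively.
Given $Z_l=z$ and $M_l=k$, the probability that $U_l=j$ is proportional to
$a_z(j+k)\binom{j+k}{j}x^j$. The corresponding mean is
$xA_z^{(k+1)}(x)/A_z^{(k)}(x)$.

For a classical control, $(\alpha+\beta x)A_z'(x)=zA_z(x)$. Differentiating this
identity $k$ times gives
$(\alpha+\beta x)A_z^{(k+1)}(x)=(z-\beta k)A_z^{(k)}(x)$. Hence
\[
\EE[U_l\mid Z_l,M_l]=\frac{x(Z_l-\beta M_l)}{\alpha+\beta x}.
\]
Given $(Z_l,M_l)$, the variable $U_l$ is independent of the remaining generation
sizes, because $Z_{l+1}$ is a sum of $M_l$ independent offspring numbers
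conditioned to be positive. Taking $\EE_i$ and summing over $l$, we obtain
\[
(\alpha+\beta x)\,\EE_i[U]=x\big(Y-\beta\,\EE_i[\Delta]+\beta\,\EE_i[U]\big),
\]
that is, $\alpha\,\EE_i[U]=x(Y-\beta\,\EE_i[\Delta])$. Since
$\mu(\theta)=\theta/(\alpha+\beta\theta)$, the second equation in \eqref{eq:EM}
reads $\theta^{(i+1)}(Y-\beta\,\EE_i[\Delta])=\alpha\,\EE_i[\Delta]$. Therefore
\[
\theta^{(i+1)}p_0^{(i+1)}
=\frac{\theta^{(i+1)}\,x\,(Y-\beta\,\EE_i[\Delta])}{\alpha\,\EE_i[\Delta]}=x,
\]
and the result follows by induction on $i$. \qed

\begin{thebibliography}{99}

\bibitem[Avanzi and Zannier(2003)]{AZ}
Avanzi, R.M., Zannier, U.M., 2003. The equation $f(X)=f(Y)$ in rational
functions $X=X(t)$, $Y=Y(t)$. Compositio Math. 139, 263--295.

\bibitem[Bastian and Rempala(2020)]{BR}
Bastian, C.D., Rempala, G.A., 2020. Throwing stones and collecting bones:
looking for Poisson-like random measures. Math. Methods Appl. Sci. 43,
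4658--4668.

\bibitem[Belomestny et al.(2024)]{BMP}
Belomestny, D., Morozova, E., Panov, V., 2024. Decompounding under general
mixing distributions. arXiv:2405.05419.

\bibitem[Bierstone and Milman(1988)]{BM}
Bierstone, E., Milman, P.D., 1988. Semianalytic and subanalytic sets. Publ.
Math. IH\'ES 67, 5--42.

\bibitem[B{\o}gsted and Pitts(2010)]{BP}
B{\o}gsted, M., Pitts, S.M., 2010. Decompounding random sums: a nonparametric
approach. Ann. Inst. Statist. Math. 62, 855--872.

\bibitem[Braunsteins et al.(2023)]{BHK23}
Braunsteins, P., Hautphenne, S., Kerlidis, J., 2023. Linking
population-size-dependent and controlled branching processes. arXiv:2308.01150.

\bibitem[Braunsteins et al.(2025)]{BHK25}
Braunsteins, P., Hautphenne, S., Kerlidis, J., 2025. Existence and non-existence
of consistent estimators in supercritical controlled branching processes.
arXiv:2504.03389.

\bibitem[Gonz\'alez et al.(2016)]{GMP}
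Gonz\'alez, M., Minuesa, C., del Puerto, I., 2016. Maximum likelihood estimation
and expectation-maximization algorithm for controlled branching processes.
Comput. Statist. Data Anal. 93, 209--227. arXiv:1407.5341.

\bibitem[Kingman(1965)]{Kin}
Kingman, J.F.C., 1965. Stationary measures for branching processes. Proc. Amer.
Math. Soc. 16, 245--247.

\bibitem[Lysenko(1996)]{Lys}
Lysenko, S.A., 1996. On the functional equation $f(p(z))=g(q(z))$, where $p$ and
$q$ are ``generalized'' polynomials and $f$ and $g$ are meromorphic functions.
Izv. Math. 60.

\bibitem[Maillard(2018)]{Mai}
Maillard, P., 2018. The $\lambda$-invariant measures of subcritical
Bienaym\'e--Galton--Watson processes. Bernoulli 24, 297--315.

\bibitem[Pakovich(2010)]{Pak}
Pakovich, F., 2010. On the equation $P(f)=Q(g)$, where $P,Q$ are polynomials and
$f,g$ are entire functions. Amer. J. Math. 132, 1591--1607.

\bibitem[Valero and Ginebra(2026)]{VG}
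Valero, J., Ginebra, J., 2026. Stopping models closed under pgf composition, and
the stability of randomly stopped model extensions. arXiv:2609.30106.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

\bibitem[Wiuf and Stumpf(2006)]{WS}
Wiuf, C., Stumpf, M.P.H., 2006. Binomial subsampling. Proc. R. Soc. A 462,
1181--1195.

\bibitem[Yanev(1975)]{Yanev}
Yanev, N.M., 1975. Conditions for degeneracy of $\varphi$-branching processes
with random $\varphi$. Theory Probab. Appl. 20, 421--428.

\end{thebibliography}

\end{document}
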